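# Minimax uniform rates for compactly supported longitudinal data on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal component analysis of longitudinal data on a Riemannian manifold rests on uniformly accurate estimates of the Fréchet mean curve and the covariance function. With $n$ subjects, boundedly many visits and twice differentiable trajectories, the available uniform rate for the covariance is $(\log n/n)^{1/3}$. We determine the minimax rate, including its logarithmic factors, for every number $m\ge2$ of visits at independent random times whose density is bounded above and below. We assume that the data lie in a known compact set and avoid a neighborhood of the cut locus of the mean, that the Fréchet function grows quadratically, that the mean is $\alpha$-Hölder, and that the logarithm process is $\alpha$-Hölder in $q$th mean. For $\alpha=2$ and bounded $m$, the rate is $(\log n/n)^{q/(2q+1)}$ if $1\le q<2$ and $n^{-2/5}\log n$ if $q\ge2$. The earlier exponent is thus optimal for $q=1$ and is improved for every $q>1$. One estimator attains these rates without knowledge of $q$, of the design density, or of $\alpha$ within a fixed range. The mean curve is estimated adaptively at its optimal rate without the cut locus condition.

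**KEYWORDS**
adaptive estimation, cut locus, Fréchet mean, functional data analysis, hyperbolic cross, phase transition, supremum norm

## 1 | INTRODUCTION

Repeated measurements of compositions, directions or connectivity matrices can be viewed as noisy observations of random curves on a Riemannian manifold. When whole curves are available, one centers them at the Fréchet mean curve by logarithm maps and extracts principal components (Dai and Müller, 2018; Lin and Yao, 2019). In longitudinal studies each subject is seen only a few times, and the mean and covariance have to be learned by pooling subjects (Yao *et al.*, 2005). Trajectory prediction then evaluates the estimated covariance at individual pairs of visit times, which makes the uniform error a natural criterion.

Dai, Lin and Müller (2020), referred to as DLM below, developed this approach for manifolds. For $n$ subjects with $m$ visits each and twice continuously differentiable trajectories, their Theorem 1 bounds the uniform error of a local Fréchet estimate of the mean. With the best bandwidth the bound is $\{\log n/(nm)\}^{2/5}+(\log n/n)^{1/2}$. Their Theorem 2 gives, with the best bandwidths,

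$$
\Big(\frac{\log n}{nm^2}\Big)^{1/3}+\Big(\frac{\log n}{n}\Big)^{1/2}\tag{1}
$$

for the covariance. These are the Euclidean rates of Li and Hsing (2010) and Zhang and Wang (2016). Shao *et al.* (2022) obtained them again in a fully intrinsic framework.

Sharper results exist for other losses and designs. Cai and Yuan (2010) observed that smooth trajectories give the covariance a tensor product structure, so that its integrated error is nearly that of a univariate problem. Yan and Yao (2026) showed that without this structure the integrated rate over general bivariate approximation classes is two-dimensional. Uniform minimax rates are known when all subjects share a grid (Berger *et al.*, 2023; Berger and Holzmann, 2024). The closest work is Chang and Hu (2026). On manifolds, they obtain minimax covariance rates in the Hilbert–Schmidt norm, using a hyperbolic cross and sample splitting. They also find the uniform minimax rate for the mean when the squared distance to each possible observation is strongly convex in one chart. To our knowledge, the uniform minimax rate for the covariance of smooth trajectories observed at random times has not been determined, even for real-valued data.

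Our contributions concern compactly supported data, under the conditions of Section 2.2. First, we determine this rate for all $m\ge2$, all smoothness orders $\alpha$, and all orders $q\ge1$ of the moments in which smoothness is measured. For $\alpha=2$ and $q>1$ it is smaller than (1) by a power of $n$ whenever $m\le n^{1/4-c}$ for some $c>0$. Second, we find a phase transition inside the sparse range. For $q\ge2$, the covariance has the same rate as the mean exactly when $m\gtrsim(\log n)^{1+1/\alpha}$. Third, a single estimator attains the rate adaptively, with an unknown and possibly discontinuous design density. Fourth, we show that the mean rate of Chang and Hu (2026) can be attained adaptively under quadratic growth of the population Fréchet function, without convexity or cut locus conditions.

Several of our tools are classical. Hyperbolic cross approximation goes back to Smolyak (1963); see Dũng *et al.* (2018), and Griebel and Knapek (2000) for thinned crosses. Tuning follows Lepski (1991). Semiconcavity of the squared distance has been used for Fréchet means by Lytchak and Huckemann (2025) and Nakabayashi (2026). Rarely active components, which appear in one of our lower bounds, are used by Chang and Hu (2026) for spectral estimation. All proofs are in the Supporting Information.

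## 2 | METHODOLOGY

### 2.1 | Preliminaries for manifolds

Let $\mathcal M$ be a smooth, connected, complete Riemannian manifold of positive dimension, isometrically embedded in $\mathbb R^D$, with geodesic distance $d_{\mathcal M}$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\mathrm{Cut}(p)$ for the cut locus of $p$. The vector $\mathrm{Log}_p y$ is the initial velocity of a minimizing geodesic that runs from $p$ to $y$ in unit time. It is chosen measurably when it is not unique.

Fix a known compact set $\mathcal S\subset\mathcal M$ with nonempty interior and geodesic diameter $R_0$. If $\mathcal M$ is compact, $\mathcal S=\mathcal M$ is allowed. On $\mathcal S$ we have $|p-p'|\le d_{\mathcal M}(p,p')\le C|p-p'|$. Let $\Pi:\mathbb R^D\to\mathcal S$ be a measurable map to a nearest point in the Euclidean norm.

### 2.2 | Statistical model

Let $X(t)=\mathrm{Exp}_{\mu(t)}L(t)$, $t\in[0,1]$, be a jointly measurable process with Fréchet mean curve $\mu$, where $L(t)\in T_{\mu(t)}\mathcal M$ and $EL(t)=0$. The covariance function is $\Gamma(s,t)=E\{L(s)L(t)^{\mathrm T}\}$. As in DLM, we observe $(T_{ia},Y_{ia})$ for $i\le n$ and $a\le m$, where

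$$
Y_{ia}=\mathrm{Exp}_{\mu(T_{ia})}U_{ia},\qquad U_{ia}=L_i(T_{ia})+\epsilon_{ia}.\tag{2}
$$

Fix constants $B\ge1$, $\lambda\in(0,1/2]$, $\varepsilon_1>0$, $\alpha_0\in(0,1]$ and an integer $r\ge0$. Let $\alpha\in[\alpha_0,r+1]$ and $q\in[1,\infty]$.

A map $g$ from $[0,1]$ to a Banach space belongs to $\mathcal H(\alpha,B)$ if, with $k=\lceil\alpha\rceil-1$, its derivatives of orders $1,\dots,k$ are bounded by $B$ and $\|g^{(k)}(s)-g^{(k)}(t)\|\le B|s-t|^{\alpha-k}$. Let $\mathcal L^q$ be the space of random vectors with norm $\|V\|_q=(E|V|^q)^{1/q}$, or the essential supremum if $q=\infty$. We use the following conditions.

**(M)** The points $\mu(t)$, $X(t)$ and $Y_{ia}$ lie in $\mathcal S$, and $L(t)$ and $U_{ia}$ are initial velocities of minimizing geodesics.

**(Y)** Subjects are independent and identically distributed (iid). Given $L_i$, the pairs $(T_{ia},\epsilon_{ia})$ are iid, and $E(\epsilon_{ia}\mid L_i,T_{ia})=0$. The times are independent of $L_i$ and have a density $f$ with $B^{-1}\le f\le B$.

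**(L)** For almost every $t$ and all $p\in\mathcal S$,
$$E\{d^2_{\mathcal M}(Y_{ia},p)-d^2_{\mathcal M}(Y_{ia},\mu(t))\mid T_{ia}=t\}\ge\lambda\, d^2_{\mathcal M}(p,\mu(t)).$$

**(X)** The mean $\mu$ belongs to $\mathcal H(\alpha,B)$, and so does $t\mapsto L(t)$ as a map into $\mathcal L^q$.

**(C)** Almost surely, $d_{\mathcal M}\{Y_{ia},\mathrm{Cut}(\mu(T_{ia}))\}\ge\varepsilon_1$.

Condition (C) is (Y1) of DLM, and we need it only for the covariance. Condition (L) is a quantitative form of their uniqueness and Hessian conditions. It follows from them by compactness when the Fréchet function and its Hessian near $\mu$ are jointly continuous. On a sphere, (L) survives with a smaller $\lambda$ when the law of $Y_{ia}$ is mixed with the uniform distribution, whereas (C) does not. Unlike DLM, we do not require isotropic noise, noise independent of $X$, or a smooth $f$.

The path condition (X2) of DLM puts no bound on derivatives, and (X) supplies one. Suppose that $\mu$ and the paths are twice continuously differentiable and that $X(t)$ stays uniformly away from $\mathrm{Cut}(\mu(t))$. The chain rule gives $|L''|\le C(1+|X'|^2+|X''|)$. Since $X$ is bounded, Landau's inequality gives $\sup|X'|^2\le C(1+\sup|X''|)$. Hence (X) holds with $\alpha=2$, for some $B$, as soon as $\sup_t|X''(t)|$ has a finite $q$th moment.

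For $q=1$ our upper bounds need only the following condition, which is of the kind used in the theory of local linear smoothers.

**(X′)** The mean $\mu$ and all the functions $\Gamma(\cdot,t)$ belong to $\mathcal H(\alpha,B)$.

### 2.3 | Estimation

Write $\ell=\log n$. A *cell of level $j$* is one of the $2^j$ dyadic intervals that partition $[0,1]$. For a cell $I$ with left endpoint $t_I$, put $z_I(t)=(1,x,\dots,x^r)^{\mathrm T}1_I(t)$, where $x=(t-t_I)/|I|$.

Both estimators are indexed by a target accuracy $\eta$. It ranges over the set $\mathcal G$ of powers of two between $\max[n^{-1/2},\{\ell/(nm)\}^{1/2}]$ and $\ell^{-3}$. Let $J=J_\eta\ge0$ be the largest integer with

$$
2^{J}\le\min\{nm\eta^2/\ell,\ n^{1/(2\alpha_0)}\}.\tag{3}
$$

The constructions below are well defined for large $n$. For small $n$ we use constant estimates.

To estimate the mean on a cell $I$ of level $J$, consider the polynomials $\varphi=\beta z_I$ for which the $D\times(r+1)$ matrix $\beta$ has entries in $n^{-1}\mathbb Z$ and $\sup_I|\varphi-\Pi\circ\varphi|\le\eta$. On $I$, let $\hat\mu_\eta$ be a minimizer of

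$$
\sum_{i,a}1_I(T_{ia})\,d^2_{\mathcal M}\{Y_{ia},\gamma(T_{ia})\}\tag{4}
$$

over the resulting finite set of curves $\gamma=\Pi\circ\varphi$.

Given any family $(\hat\theta_\eta)_{\eta\in\mathcal G}$ and a constant $\kappa$, select

$$
\hat\eta=\min\{\eta\in\mathcal G:\ \|\hat\theta_\eta-\hat\theta_{\eta'}\|_{\sup}\le2\kappa\eta'\ \text{ for all }\eta'\in\mathcal G,\ \eta'\ge\eta\}.\tag{5}
$$

Applying (5) to $(\hat\mu_\eta)$ defines $\hat\mu$.

For the covariance, split the subjects into groups of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. From the first group compute the mean estimate, now denoted by $\tilde\mu$, and

$$
\hat G_I=\frac1{n_1m|I|}\sum_{i\le n_1}\sum_a z_I(T_{ia})z_I(T_{ia})^{\mathrm T},\qquad
\hat K_j(s,u)=2^j\sum_{I\text{ of level }j}z_I(s)^{\mathrm T}\hat G_I^{-1}z_I(u).
$$

A pseudoinverse is used if necessary. Put $W_j=\hat K_j-\hat K_{j-1}$, with $\hat K_{-1}=0$. We retain the pairs of levels in

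$$
\Lambda_\eta=\{(j,k)\in\{0,\dots,J\}^2:\ 2^{j+k}w_{j-k}\le N_\eta\},\qquad
w_e=\min\{(3+|e|)^2,\ell\},\qquad N_\eta=\frac{nm^2\eta^2}{\ell}.\tag{6}
$$

With $\hat U_{ia}=\mathrm{Log}_{\tilde\mu(T_{ia})}Y_{ia}$, define

$$
\hat\Gamma_\eta(s,t)=\frac1{n_2m(m-1)}\sum_{i>n_1}\sum_{a\ne a'}\sum_{(j,k)\in\Lambda_\eta}W_j(s,T_{ia})W_k(t,T_{ia'})\,\hat U_{ia}\hat U_{ia'}^{\mathrm T}.\tag{7}
$$

Select $\hat\eta$ by applying (5) to this family, and project each value of $\hat\Gamma_{\hat\eta}$ onto the Frobenius ball of radius $R_0^2$. The result is $\hat\Gamma$. The weights $w_e$ allow one index set to serve all values of $q$.

## 3 | ASYMPTOTIC PROPERTIES

Define

$$
\delta=\frac1{\sqrt n}+\Big(\frac{\log n}{nm}\Big)^{\frac{\alpha}{2\alpha+1}},\qquad \rho=\delta+\rho_q,\qquad
\rho_q=\begin{cases}\Big(\dfrac{\log n}{nm^2}\Big)^{\frac{\alpha q}{2\alpha q+2}},&1\le q<2,\\[3mm] (\log n)\,(nm^2)^{-\frac{\alpha}{2\alpha+1}},&2\le q\le\infty.\end{cases}\tag{8}
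$$

In Theorems 1 and 2, $\kappa\ge\kappa_0$ is fixed, where $\kappa_0$ depends only on $\mathcal M,\mathcal S,r,\alpha_0,B,\lambda,\varepsilon_1$. The constant $C$ depends on these quantities and on $\kappa$, and $C_q$ also depends on $q$. None of the constants depends on $n$ or $m$. Both theorems remain valid, with $q=1$, if (X′) replaces (X).

**Theorem 1.** *Under (M), (Y), (L) and (X), for all $m\ge1$,*

$$
E\sup_{t}d^2_{\mathcal M}\{\hat\mu(t),\mu(t)\}\le C\delta^2 .
$$

For $\alpha=2$, this replaces the term $\log n/n$ in Theorem 1 of DLM by $1/n$ and dispenses with their cut locus conditions. The rate is that of Chang and Hu (2026, Corollary 3.3). The new features are the weaker geometric conditions and adaptation to $\alpha$. Our main result concerns the covariance.

**Theorem 2.** *Under (M), (Y), (L), (X) and (C), for all $m\ge2$,*

$$
E\sup_{s,t}|\hat\Gamma(s,t)-\Gamma(s,t)|^2\le C_q\,\rho^2 .
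$$

Neither bound can be improved. Let $\mathcal P_{\alpha,q}$ be the class of models that satisfy (M), (Y), (L), (X) and (C).

**Theorem 3.** *Suppose that $\varepsilon_1$ is smaller than the injectivity radius at some interior point of $\mathcal S$. There are $c>0$ and $n_0$, which do not depend on $m$, such that for all $n\ge n_0$,*

$$
\inf_{\check\mu}\sup_{\mathcal P_{\alpha,q}}E\sup_td^2_{\mathcal M}\{\check\mu(t),\mu(t)\}\ge c\delta^2\quad(m\ge1),
$$

$$
\inf_{\check\Gamma}\sup_{\mathcal P_{\alpha,q}}E\sup_{s,t}|\check\Gamma(s,t)-\Gamma(s,t)|^2\ge c\rho^2\quad(m\ge2).
$$

*The infima are over all estimators. For $q\ge2$, the second bound already holds in a submodel with a known constant mean, uniform times, paths of $L$ in $\mathcal H(\alpha,B)$, and isotropic noise of known law that is independent of the trajectories and times.*

For $\alpha=2$ and $q\ge2$, the covariance rate has three regimes.

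(a) If $m\lesssim(\log n)^{3/2}$, it is $(nm^2)^{-2/5}\log n$.

(b) If $(\log n)^{3/2}\lesssim m\lesssim n^{1/4}\log n$, it is $\{\log n/(nm)\}^{2/5}$, the rate for the mean.

(c) If $m\gtrsim n^{1/4}\log n$, it is $n^{-1/2}$.

For $1\le q<2$, regime (a) has rate $\{\log n/(nm^2)\}^{q/(2q+1)}$ and extends to $m\asymp(n/\log n)^{(2-q)/(6q-2)}$. At $q=1$ this is the first term of (1), which is therefore optimal in that class. Every higher moment gives a polynomial gain, and moments beyond the second give nothing further.

The upper bound does not rely on measuring the error in the ambient space. Project $\hat\Gamma(s,t)$ onto the tangent spaces at $\tilde\mu(s)$ and $\tilde\mu(t)$, and transport it to $\mu(s)$ and $\mu(t)$ along minimizing geodesics, as in Shao *et al.* (2022). Projection at $p$ followed by transport to $p'$ differs from projection at $p'$ by at most $Cd_{\mathcal M}(p,p')$. By Theorem 1, the transported error also has rate $\rho$.

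## 4 | CONCLUDING REMARKS

The gain over (1) comes from regularity of the trajectories that a bivariate smoother with one bandwidth does not use. By the usual perturbation argument (Bosq, 2000), the rate $\rho$ carries over to each fixed simple positive eigenvalue and its eigenfunction.

The results have some limitations. They require compact support and, for the covariance, condition (C). The threshold $\kappa_0$ depends on the constants of the model class. The finite search in (4) is designed for theory, and we have not studied numerical performance. The covariance estimate does not depend on that particular search: its proof gives error $O_P(\rho+\tilde d)$ for any $\mathcal S$-valued mean estimate that is computed from the first group and has uniform error $\tilde d=o_P(\ell^{-3})$.

## SUPPORTING INFORMATION

### Appendix A | Auxiliary results

The losses are bounded and $\delta\ge n^{-1/2}$, so for the upper bounds we may assume that $n$ is large. Constants do not depend on $\kappa$ until rule (5) is applied.

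Let $J_*=\lfloor(\log_2n)/(2\alpha_0)\rfloor$, so that $J_\eta\le J_*\le C\ell$. We have $\delta\le\rho\le Cn^{-c}$ uniformly in $m$. Since $\ell/(nm)\le\delta^{2+1/\alpha}$, definition (3) gives

$$
2^{J_\eta}\ell/(nm)\le\eta^2\quad(\eta\in\mathcal G),\qquad 2^{-\alpha J_\eta}\le C\delta\quad(\eta\in\mathcal G,\ \eta\ge\delta).\tag{A1}
$$

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $\sqrt{2vx}+bx$ in absolute value with probability at most $2e^{-x}$. It has two consequences.

- Up to $n^C$ such sums are all bounded by their respective values of $C'(\sqrt{v\ell}+b\ell)$, outside an event of probability $1/n$.
- The maximum of $N$ such sums with common $v$ and $b$ has $\mathcal L^4$ norm at most $C(\sqrt{v\log 2N}+b\log2N)$.

We also use the equivalence of norms on polynomials of degree at most $r$. The supremum over a cell is comparable to the root mean square over the cell, and to the maximum over $r+1$ equally spaced interior nodes. The same holds in each variable on products of cells.

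**Lemma 1.** *Let $p,p',y\in\mathcal S$, and let $u$ be the initial velocity of any minimizing geodesic from $p$ to $y$.*

*(i) The remainder $R=d^2_{\mathcal M}(y,p')-d^2_{\mathcal M}(y,p)+2\langle u,p'-p\rangle$ satisfies $|R|\le C|p'-p|$ and $R\le C|p'-p|^2$.*

*(ii) If $d_{\mathcal M}\{y,\mathrm{Cut}(p)\}\ge\varepsilon_1$, then $|\mathrm{Log}_{p'}y-u|\le Cd_{\mathcal M}(p,p')$.*

*Proof.* (i) The first bound follows from the triangle inequality. For the second, put $v=\mathrm{Log}_pp'$, and let $V$ be the parallel field along $\gamma(x)=\mathrm{Exp}_p(xu)$ with $V(0)=v$. The curve $x\mapsto\mathrm{Exp}_{\gamma(x)}\{(1-x)V(x)\}$, $0\le x\le1$, joins $p'$ to $y$. The integral of its squared speed is therefore at least $d^2_{\mathcal M}(y,p')$.

This integral is a smooth function of $(p,u,v)$, which ranges over a compact set. At $v=0$ it equals $|u|^2$, and by the first variation formula its gradient in $v$ is $-2u$. Taylor's theorem gives $d^2_{\mathcal M}(y,p')\le|u|^2-2\langle u,v\rangle+C|v|^2$. Finally, $|p'-p-v|\le C|v|^2$ and $|v|\le C|p'-p|$.

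(ii) The cut time is continuous on the unit tangent bundle, and $\mathrm{Log}$ is smooth on the open set $\{(p,y):y\notin\mathrm{Cut}(p)\}$ (Sakai, 1996, Chapter III). By the first fact, if $p_k\to p$ and $y\in\mathrm{Cut}(p)$, then $d_{\mathcal M}\{y,\mathrm{Cut}(p_k)\}\to0$. The closure of the set of pairs considered in (ii) is thus a compact subset of that open set. This proves the claim when $d_{\mathcal M}(p,p')$ is below a fixed constant. Otherwise it follows from $|u|,|\mathrm{Log}_{p'}y|\le R_0$. ∎

Let $G_I=|I|^{-1}\int z_Iz_I^{\mathrm T}f$. Its eigenvalues are bounded away from zero and infinity. Define $K_j$ in the same way as $\hat K_j$, with $G_I$ in place of $\hat G_I$, and put

$$
P_jg(s)=\int K_j(s,u)g(u)f(u)\,du,\qquad \Delta_j=P_j-P_{j-1},\qquad P_{-1}=0.
$$

The kernel $K_j(s,\cdot)$ is bounded by $C2^j$ and supported on the level $j$ cell that contains $s$. The operator $P_j$ reproduces polynomials of degree at most $r$. Write $\Gamma_{jk}(s,t)=E\{\Delta_jL(s)\Delta_kL(t)^{\mathrm T}\}$ and $\bar q=\min(q,2)$.

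**Lemma 2.** *Assume (M), (Y), and either (X) or else (X′) with $q=1$. Uniformly in $s$ and $t$,*

*(i) $|\Delta_jL(t)|\le C$ and $E|\Delta_jL(t)|^2+E|L(t)-P_jL(t)|^2\le C2^{-j\alpha_0}$;*

*(ii) $|E\{P_jL(s)P_jL(t)^{\mathrm T}\}-\Gamma(s,t)|\le C2^{-j\alpha}$;*

*(iii) $|\Gamma_{jk}(s,t)|\le C2^{-\alpha\bar q(j+k)/2-\alpha(1-\bar q/2)|j-k|}$.*

*Proof.* Since $|L|\le R_0$, condition (X) implies (X′) with a larger $B$. By (X′) and the identity $\Gamma(s,t)=\Gamma(t,s)^{\mathrm T}$, we have $E|L(s)-L(t)|^2\le C|s-t|^{\alpha_0}$. Part (i) follows because $P_j$ is local, is bounded in the supremum norm, and reproduces constants.

Subtracting a Taylor polynomial on each cell shows that

$$
\sup_s\|P_jg(s)-g(s)\|\le C2^{-j\alpha}\qquad\text{for }g\in\mathcal H(\alpha,B).
$$

Apply this to one argument of $\Gamma$ at a time, and use boundedness of $P_k$ in the other argument. This gives (ii) and $|\Gamma_{jk}|\le C2^{-\alpha\max(j,k)}$, which is (iii) for $q=1$.

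For $q>1$, the same Taylor argument and Minkowski's inequality give $\|\Delta_jL(s)\|_{\bar q}\le C2^{-j\alpha}$. Let $\bar q'$ be the exponent conjugate to $\bar q$. Then

$$
\|\Delta_kL(t)\|_{\bar q'}\le\|\Delta_kL(t)\|_\infty^{2-\bar q}\,\|\Delta_kL(t)\|_{\bar q}^{\bar q-1}\le C2^{-k\alpha(\bar q-1)}.
$$

For $j\ge k$, Hölder's inequality gives $|\Gamma_{jk}|\le C2^{-\alpha\{j+(\bar q-1)k\}}$, which is (iii). The case $j<k$ is symmetric. ∎

Variation between subjects is measured by two quantities. With $\bar L=n^{-1}\sum_iL_i$, let

$$
\Xi_1=\max_{I\text{ of level}\le J_*}\frac1{|I|}\int_I|\bar L|,\qquad
\Xi_2=\sum_{j,k\le J_*}\sup_{s,t}\Big|\frac1{n_2}\sum_{i>n_1}\Delta_jL_i(s)\Delta_kL_i(t)^{\mathrm T}-\Gamma_{jk}(s,t)\Big|.
$$

**Lemma 3.** *Under the conditions of Lemma 2, $\|\Xi_1\|_4+\|\Xi_2\|_4\le Cn^{-1/2}$.*

*Proof.* The $(j,k)$ term of $\Xi_2$ is controlled by its values at $C2^{j+k}$ nodes. At each node the summands are bounded, and their second moments are at most $C2^{-\alpha_0\max(j,k)}$. The $\mathcal L^4$ norm of this term is therefore at most

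$$
C\{(1+j+k)2^{-\alpha_0\max(j,k)}/n\}^{1/2}+C(1+j+k)/n.
$$

Summation gives $Cn^{-1/2}+C\ell^3/n$.

For any $J'$ we have

$$
\Xi_1\le\sum_{j\le J'}\sup|\Delta_j\bar L|+2^{J_*}\int_0^1|\bar L-P_{J'}\bar L|.
$$

By the same argument, the sum has $\mathcal L^4$ norm at most $Cn^{-1/2}+CJ'^2/n$. By Lemma 2(i) and boundedness, the last term has $\mathcal L^4$ norm at most $C2^{J_*-J'\alpha_0/4}$. Take $J'$ to be a sufficiently large multiple of $\ell$. ∎

**Lemma 4.** *Let $\delta\le Z\le\ell^{-3}/2$. If $\|\hat\theta_\eta-\theta\|_{\sup}\le\kappa\eta$ for all $\eta\in\mathcal G$ with $\eta\ge Z$, then rule (5) gives $\|\hat\theta_{\hat\eta}-\theta\|_{\sup}\le6\kappa Z$.*

*Proof.* There is an $\eta^\circ\in\mathcal G\cap[Z,2Z)$. It satisfies the requirement in (5), so $\hat\eta\le\eta^\circ$. Hence $\|\hat\theta_{\hat\eta}-\hat\theta_{\eta^\circ}\|_{\sup}\le2\kappa\eta^\circ$, and the triangle inequality completes the proof. ∎

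### Appendix B | Proof of Theorem 1

Let $\eta\in\mathcal G$ satisfy $\eta\ge A\delta$, where $A\ge1$ is a large constant. Let $I$ be a cell of level $J_\eta$, with length $h$. The admissible polynomials are uniformly bounded on $I$, and hence so are their coefficients. There are thus at most $n^C$ triples $(\eta,I,\gamma)$.

Round the coefficients of the Taylor polynomial of $\mu$ on $I$. By (A1), this gives a polynomial $\varphi^*$ with $\sup_I|\varphi^*-\mu|\le Bh^\alpha+C/n\le\eta$. It is admissible, and $\gamma^*=\Pi\circ\varphi^*$ satisfies $\sup_I|\gamma^*-\mu|\le2\eta$.

For a candidate $\gamma=\Pi\circ\varphi$, put $g=\gamma-\mu$ and $x=\sup_I|g|$. The function $g$ is within $2\eta$ of the polynomial $\varphi-\varphi^*$, so

$$
h^{-1}\int_I|g|^2\ge cx^2-C\eta^2.\tag{B1}
$$

Minimizing (4) is the same as minimizing

$$
Q(\gamma)=\frac1{nmh}\sum_{i,a}1_I(T_{ia})\big[d^2_{\mathcal M}\{Y_{ia},\gamma(T_{ia})\}-d^2_{\mathcal M}\{Y_{ia},\mu(T_{ia})\}\big].
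$$

Given $L_1,\dots,L_n$, the summands are independent. Each is bounded by $Cx/(nmh)$, and their total variance is at most $Cx^2/(nmh)$. By Bernstein's inequality and (A1), outside an event of probability $1/n$, all triples satisfy

$$
|Q(\gamma)-E\{Q(\gamma)\mid L_1,\dots,L_n\}|\le Cx\eta.\tag{B2}
$$

Let $R_{ia}$ be the remainder in Lemma 1(i) with $p=\mu(T_{ia})$, $p'=\gamma(T_{ia})$ and $u=U_{ia}$. Put $V_i=E\{h^{-1}1_I(T_{i1})R_{i1}\mid L_i\}$. Then

$$
E\{Q(\gamma)\mid L_1,\dots,L_n\}=-\frac2h\int_I\langle\bar L,g\rangle f+\frac1n\sum_iV_i,\tag{B3}
$$

and the first term is at most $Cx\Xi_1$ in absolute value.

Lemma 1(i) gives $|V_i|\le Cx$ and $V_i\le Cx^2$. Since $E(U_{i1}\mid T_{i1})=0$, condition (L) gives

$$
EV_i\ge\lambda B^{-1}h^{-1}\int_I|g|^2\ge0.
$$

Consequently $E|V_i|\le2E\max(V_i,0)\le Cx^2$, and so $EV_i^2\le Cx^3$. This variance bound takes the place of a cut locus condition. By Bernstein's inequality and (B1), outside a further event of probability $1/n$, all triples satisfy

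$$
\frac1n\sum_iV_i\ge cx^2-C\eta^2-C(x^3\ell/n)^{1/2}-Cx\ell/n\ge\frac c2x^2-C\eta^2-Cx\eta.
$$

The last step uses $2(x^3\ell/n)^{1/2}\le\theta x^2+x\ell/(\theta n)$ for a small constant $\theta$, together with $\ell/n\le\eta$.

Combining this with (B2) and (B3), we obtain

$$
Q(\gamma)\ge cx^2/2-Cx(\eta+\Xi_1)-C\eta^2.
$$

For $\gamma^*$, the bound $V_i\le Cx^2$ gives $Q(\gamma^*)\le C\eta(\eta+\Xi_1)$. The minimizer therefore has $x\le C(\eta+\Xi_1)$.

Put $Z_1=A\delta+\Xi_1$. We have shown that, with probability at least $1-2/n$, the bound $\|\hat\mu_\eta-\mu\|_{\sup}\le\kappa_0\eta$ holds for all $\eta\in\mathcal G$ with $\eta\ge Z_1$, provided that $\kappa_0$ is large enough. If also $Z_1\le\ell^{-3}/2$, Lemma 4 gives $\|\hat\mu-\mu\|_{\sup}\le6\kappa Z_1$.

By Lemma 3, $\|Z_1\|_4\le C\delta$. For any fixed $c>0$, Markov's inequality then gives $P(Z_1>c\ell^{-4})\le C\ell^{16}\delta^4\le C\delta^2$. The loss is bounded and $1/n\le\delta^2$, so the theorem follows. We have also proved that

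$$
P\Big[\sup_td_{\mathcal M}\{\hat\mu(t),\mu(t)\}>\ell^{-4}\Big]\le C\delta^2.\tag{B4}
$$

∎

### Appendix C | Proof of Theorem 2

Put $\tilde d=\sup_td_{\mathcal M}\{\tilde\mu(t),\mu(t)\}$. Let $\mathcal F$ be generated by the data of the first group and the processes $L_i$ of the second group. We write $J,\Lambda,N$ for $J_\eta,\Lambda_\eta,N_\eta$.

**Step 1: the index set and the kernels.** Increasing $j$ or $k$ by one multiplies $2^{j+k}w_{j-k}$ by at least $2(3/4)^2>1$. The symmetric set $\Lambda$ is therefore downward closed. Its nonempty sections have the form $\{j:(j,k)\in\Lambda\}=\{0,\dots,j(k)\}$, and we define $k(j)$ likewise. Summing along diagonals gives

$$
\sum_{(j,k)\in\Lambda}2^{j+k}\le\sum_{|e|\le J}\frac{2N}{w_e}\le CN.\tag{C1}
$$

The visit times are iid. By Bernstein's inequality and (A1), outside an event of probability $1/n$, we have $|\hat G_I-G_I|\le C\eta$ for all $\eta\in\mathcal G$ and all cells of level at most $J_\eta$. We work on the event where this holds, which belongs to $\mathcal F$. For $j\le J$ we then have $|\hat K_j-K_j|\le C\eta2^j$. Also, $W_j(s,\cdot)$ is bounded by $C2^j$ and supported on the cell of level $\max(j-1,0)$ that contains $s$. In particular,

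$$
\int|W_j(s,u)W_{j'}(s,u)|f(u)\,du\le C2^{\min(j,j')}.\tag{C2}
$$

**Step 2: approximation error.** Let $\eta\ge\rho$. By Lemma 2(ii) and (A1), the sum of $\Gamma_{jk}$ over $\{0,\dots,J\}^2$ is within $C\delta$ of $\Gamma$. An omitted pair with $j-k=e$ has $2^{j+k}>N/w_e$. By Lemma 2(iii), the omitted pairs contribute at most

$$
C\sum_{|e|\le J}(w_e/N)^{\alpha\bar q/2}\,2^{-\alpha(1-\bar q/2)|e|}\le
\begin{cases}C_qN^{-\alpha q/2},&q<2,\\ C\ell(\ell/N)^{\alpha},&q\ge2.\end{cases}
$$

The expressions $N^{-\alpha q/2}$ and $\ell(\ell/N)^\alpha$ decrease in $\eta$, and in their respective cases they equal $\rho_q$ at $\eta=\rho_q$. Hence there is a constant $A_q\ge1$ such that

$$
\sup_{s,t}\Big|\sum_\Lambda\Gamma_{jk}(s,t)-\Gamma(s,t)\Big|\le\eta\qquad\text{whenever }\eta\ge A_q\rho.\tag{C3}
$$

**Step 3: the estimated mean and design.** Suppose that $\eta\ge Z_2:=A_q\rho+\tilde d+\Xi_2$. For $i>n_1$ and $j\le J$, write

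$$
A_{ij}(s)=E\{\hat K_j(s,T_{i1})\hat U_{i1}\mid\mathcal F\}=P_jL_i(s)+e_{ij}(s),\qquad A_{i,-1}=e_{i,-1}=0.
$$

We have $E\{K_j(s,T_{i1})U_{i1}\mid\mathcal F\}=P_jL_i(s)$, and Lemma 1(ii) gives $|\hat U_{i1}-U_{i1}|\le C\tilde d$. By Step 1, $|e_{ij}|\le C\eta$.

Distinct visits are independent given $\mathcal F$. The conditional mean of the contribution of subject $i$ to (7) is therefore

$$
\sum_\Lambda(A_{ij}-A_{i,j-1})(s)\,(A_{ik}-A_{i,k-1})(t)^{\mathrm T}.
$$

Expanding, and telescoping the differences of the $e_{ij}$, we write this as

$$
\begin{aligned}
&\sum_\Lambda\Delta_jL_i(s)\Delta_kL_i(t)^{\mathrm T}+\sum_ke_{i,j(k)}(s)\Delta_kL_i(t)^{\mathrm T}\\
&\qquad+\sum_j\Delta_jL_i(s)e_{i,k(j)}(t)^{\mathrm T}+\sum_ke_{i,j(k)}(s)(e_{ik}-e_{i,k-1})(t)^{\mathrm T}.
\end{aligned}
$$

Now average over $i$. The first sum is within $\Xi_2\le\eta$ of $\sum_\Lambda\Gamma_{jk}$. The last sum is at most $C\ell\eta^2\le C\eta$. The two middle sums are at most $C\eta$, because Lemma 2(i) and the Cauchy–Schwarz inequality give

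$$
\sum_{k\le J}\frac1{n_2}\sum_{i>n_1}|\Delta_kL_i(t)|\le\sum_{k\le J}(C2^{-k\alpha_0}+C\Xi_2)^{1/2}\le C+C\ell\eta^{1/2}\le C.
$$

Thus the estimation of $\mu$ and $f$ costs no logarithmic factor. With (C3), we obtain

$$
\|E(\hat\Gamma_\eta\mid\mathcal F)-\Gamma\|_{\sup}\le C\eta\qquad(\eta\in\mathcal G,\ \eta\ge Z_2).\tag{C4}
$$

**Step 4: variation within subjects.** All moments in this step are conditional on $\mathcal F$. Fix any $\eta\in\mathcal G$, a point $(s,t)$ and a matrix entry. The corresponding entry of (7) is $n_2^{-1}\sum_iS_i$, where the $S_i$ are independent. Each $S_i$ is a U-statistic in the $m$ iid pairs $O_a=(T_{ia},\hat U_{ia})$. Its kernel $\Phi(O_1,O_2)$ is the chosen entry of $\sum_\Lambda W_j(s,T_{i1})W_k(t,T_{i2})\hat U_{i1}\hat U_{i2}^{\mathrm T}$.

By telescoping, $E(\Phi\mid O_1)$ is an entry of $\sum_jW_j(s,T_{i1})\hat U_{i1}A_{i,k(j)}(t)^{\mathrm T}$. The $A_{ik}$ are bounded by Step 1. By (C2), the $\mathcal L^2$ norm of $E(\Phi\mid O_1)$ is at most $C\sum_{j\le J}2^{j/2}\le C2^{J/2}$. The same holds for $E(\Phi\mid O_2)$.

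Next, we have

$$
2^{\min(j,j')+\min(k,k')}\le\tfrac12\big(2^{j+k}+2^{j'+k'}\big)\,2^{-|j-j'|/2-|k-k'|/2}.
$$

Together with (C2) and (C1), this gives $E\Phi^2\le C\sum_\Lambda2^{j+k}\le CN$. Hoeffding's variance formula for the symmetrized kernel now yields

$$
\mathrm{var}(S_i)\le C(2^J/m+N/m^2)\le Cn\eta^2/\ell.\tag{C5}
$$

Let $\mathcal E_i$ be the event that every cell $I$ of level at most $J_*$ contains at most $C_1(m|I|+\ell)$ visit times of subject $i$. For large $C_1$, Bernstein's inequality gives $P(\mathcal E_i^c)\le n^{-2-2/\alpha_0}$. On $\mathcal E_i$ we have $\sum_a|W_j(s,T_{ia})|\le Cm(1+2^j\ell/m)$. Using (C1) and $n\eta^2\ge1$, we obtain on this event

$$
|S_i|\le C\sum_\Lambda\Big(1+\frac{2^j\ell}m\Big)\Big(1+\frac{2^k\ell}m\Big)\le C\ell^2\Big(1+\frac{2^J}m+\frac N{m^2}\Big)\le C\ell^2n\eta^2.
$$

The bound $|S_i|\le C4^J\le Cn^{1/\alpha_0}$ always holds, so $E(S_i^21_{\mathcal E_i^c})\le Cn^{-2}$. Replacing $S_i$ by $S_i1_{\mathcal E_i}$ therefore changes its mean by at most $C/n$ and preserves (C5).

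Bernstein's inequality bounds the deviation of the average of the truncated variables by $C(\eta+\ell^3\eta^2)\le C\eta$. The function $\hat\Gamma_\eta-E(\hat\Gamma_\eta\mid\mathcal F)$ has degree at most $r$ in each variable on every product of level $J$ cells. It thus suffices to consider $n^C$ choices of $\eta$, node and entry. Outside an event of conditional probability $C/n$, which includes $\bigcup_i\mathcal E_i^c$, we have

$$
\|\hat\Gamma_\eta-E(\hat\Gamma_\eta\mid\mathcal F)\|_{\sup}\le C\eta\qquad\text{for all }\eta\in\mathcal G.\tag{C6}
$$

**Step 5: selection.** The constants in (C4) and (C6) do not depend on $\alpha$, $q$ or $\kappa$. Choose $\kappa_0$ to exceed their sum as well. The final projection cannot increase the error, since $|\Gamma|\le R_0^2$. By Lemma 4, $\|\hat\Gamma-\Gamma\|_{\sup}\le6\kappa Z_2$, except on $\{Z_2>\ell^{-3}/2\}$ and on an event of probability $C/n$.

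Theorem 1 and Lemma 3 give $EZ_2^2\le C_q\rho^2$. Inequality (B4) for the first group and Lemma 3 give $P(Z_2>\ell^{-3}/2)\le C_q\rho^2$. The loss is bounded, and the theorem follows. ∎

### Appendix D | Proof of Theorem 3

Constants may now depend on $\alpha$ and $q$. We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that the parameters of the data distributions $\mathbb P_0,\dots,\mathbb P_N$, with $N\ge2$, are at pairwise distance at least $\Delta$. Suppose also that $\mathrm{KL}(\mathbb P_\nu,\mathbb P_0)\le(\log N)/16$ for all $\nu$. Then every estimator has error at least $\Delta/2$ with probability at least an absolute constant, under one of these distributions. It suffices to obtain each term of $\delta$ and $\rho$ separately.

**Local models.** Let $p_0$ be the interior point in the theorem, and take $f\equiv1$. For small $r_0$, conditions (M), (L) and (C) hold whenever $d_{\mathcal M}(\mu(t),p_0)\le r_0$, $|L|\le r_0$, $|U|\le r_0$ and $E(U\mid T)=0$. For (C), this follows from continuity of the injectivity radius. For (L), put $x=d_{\mathcal M}(p,\mu(t))$ and distinguish two cases.

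- If $x>4r_0$, then $d^2_{\mathcal M}(Y,p)-|U|^2\ge x^2-2xr_0\ge x^2/2$.
- If $x\le4r_0$, then $d^2_{\mathcal M}(Y,\cdot)$ has second derivative at least one along the unit speed geodesic from $\mu(t)$ to $p$. The same difference is thus at least $-2\langle U,\mathrm{Log}_{\mu(t)}p\rangle+x^2/2$, and the linear term has mean zero.

The same argument with $L$ in place of $U$ shows that $\mu$ is the Fréchet mean of $X$.

Fix an orthonormal basis $e_1,e_2,\dots$ of $T_{p_0}\mathcal M$ and a small constant $b>0$. Let $\psi$ be a smooth function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $(-1,1)$. For an integer $j_0\ge3$, put $N=2^{j_0-2}$, $s_0=3/4$, and $s_\nu=(2\nu-1)2^{-j_0}$ for $1\le\nu\le N$.

**Coupled signs.** Put $\psi_{j,s}(t)=b2^{-j\alpha}\psi\{2^j(t-s)\}$. Let $\Sigma$ be a finite set of pairs $(j,k)$ with $j\ge j_0$ and $k\ge3$, in which no $j$ and no $k$ is repeated. Take $\mu\equiv p_0$ and

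$$
L(t)=\sum_{(j,k)\in\Sigma}\Big\{\xi_{0j}\psi_{k,s_0}(t)+\sum_{\nu=1}^N\xi_{\nu j}\psi_{j,s_\nu}(t)\Big\}e_1,
$$

where the $\xi$ are symmetric random signs. Under $\mathbb P_0$ they are independent. Under $\mathbb P_\nu$, each pair $(\xi_{\nu j},\xi_{0j})$ has correlation $\theta\in(0,1]$, and these pairs and the remaining signs are independent.

For all values of the signs, $|L|\le Cb$ and $L\in\mathcal H(\alpha,Cb)$. To see this, note first that bumps with different centers have disjoint supports. For $\alpha<1$, use $\sum_j2^{-j\alpha}\min(1,2^j|t-t'|)\le C|t-t'|^\alpha$. For $\alpha\ge1$, the derivatives of positive order of the bumps at a center $s$ are nonzero only on the disjoint sets $\{2^{-j-1}<|t-s|<2^{-j}\}$. At most two bumps then contribute to any increment of such a derivative. This covers $\alpha>1$, and for $\alpha=1$ it shows that $|L'|\le Cb$.

Let the coordinates of the noise be independent copies of $\sum_{l\ge0}2^{-l/4}\zeta_l$. The $\zeta_l$ are iid, with a density whose square root is even, Lipschitz and supported on $[-b,b]$. This noise is bounded, isotropic and independent of everything else. For small $b$, the models belong to $\mathcal P_{\alpha,\infty}$ and to the submodel described in the theorem. Evaluating their covariances at the points $(s_\nu,s_0)$ shows that they are separated by at least

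$$
\Delta=\theta b^2\sum_{(j,k)\in\Sigma}2^{-\alpha(j+k)}.\tag{D1}
$$

To bound the divergences, we pass to a more informative experiment. Consider a visit at a time $u$ in the support of the bumps centered at $s$, and define $i(u)$ by $2^{-i(u)-1}\le|u-s|<2^{-i(u)}$. Only levels $j\le i(u)$ can contribute at $u$. For each such level in use at $s$, with sign $\xi$, reveal

$$
\xi\psi_{j,s}(u)+2^{-\{i(u)-j\}/4}\zeta_{i(u)-j},
$$

where the $\zeta_l$ are the components of the first noise coordinate at that visit. Reveal all unused noise components too. The original data can be recovered from these variables.

Given the times, the revealed variables of one subject form one group for each sign, together with pure noise. The groups are independent given the signs, and each depends only on its own sign. Let $p_+$ and $p_-$ be the two conditional densities of the group attached to $\psi_{j,s}$. Put $\bar p=(p_++p_-)/2$ and $\tau=(p_+-p_-)/(p_++p_-)$. Then $\int\tau^2\bar p\le1$. By subadditivity of the squared Hellinger distance and the Lipschitz condition, we also have

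$$
\int\tau^2\bar p\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le C\sum_a\omega_{j,s}(T_a),\qquad \omega_{j,s}(u)=2^{\{i(u)-j\}/2}\psi_{j,s}^2(u).
$$

Moreover,

$$
\int\omega_{j,s}\le C2^{-2j\alpha}\sum_{i\ge j}2^{-i}2^{(i-j)/2}\le C2^{-j(2\alpha+1)}.
$$

Two groups whose signs have correlation $\theta$ have joint density $\bar p\bar p'(1+\theta\tau\tau')$. Their Kullback–Leibler divergence from $\bar p\bar p'$ is at most the $\chi^2$ divergence, which equals $\theta^2\int\tau^2\bar p\int\tau'^2\bar p'$.

We add these bounds over the independent pairs of groups and average over the times. The supports at $s_\nu$ and $s_0$ are disjoint, so only distinct visits contribute to the product of the two sums of $\omega$. This gives

$$
\mathrm{KL}(\mathbb P_\nu,\mathbb P_0)\le Cn\theta^2\sum_{(j,k)\in\Sigma}\min\big\{1,\ m2^{-j(2\alpha+1)},\ m^22^{-(j+k)(2\alpha+1)}\big\}.\tag{D2}
$$

We apply (D1) and (D2) with three choices, in which $\theta_0$ is a small constant.

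1. Take $j_0=3$, $\Sigma=\{(3,3)\}$ and $\theta=\theta_0n^{-1/2}$. Then $\mathrm{KL}\le C\theta_0^2$ and $\Delta\ge cn^{-1/2}$.

2. Take the largest $j_0$ with $2^{j_0(2\alpha+1)}\le nm/\ell$, together with $\Sigma=\{(j_0,3)\}$ and $\theta=\theta_0$. Then $\mathrm{KL}\le C\theta_0^2\ell$, $\log N\ge c\ell$ and $\Delta\ge c\{\ell/(nm)\}^{\alpha/(2\alpha+1)}$.

3. Take the largest $j_0$ with $2^{3j_0(2\alpha+1)}\le nm^2$, together with $\Sigma=\{(j,3j_0-j):j_0\le j\le2j_0\}$ and $\theta=\theta_0$. Then $\mathrm{KL}\le C\theta_0^2j_0$ and $\log N\ge cj_0$. Since $j_0\ge c\ell$, we have $\Delta\ge c\ell(nm^2)^{-\alpha/(2\alpha+1)}$.

In each case the divergence condition holds for small $\theta_0$. This proves the covariance bound for $q\ge2$, and the part $c\delta^2$ of it for every $q$.

**Binary observations.** The remaining models lie on the geodesic $\gamma(y)=\mathrm{Exp}_{p_0}(ye_1)$. Given a process $x(t)$ with values in $[-1,1]$, let $X(t)=\gamma\{bx(t)\}$. Let $Y_a=\gamma(b\sigma_a)$, where the signs $\sigma_a$ are conditionally independent with means $x(T_a)$. Then

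$$
\mu(t)=\gamma\{bEx(t)\},\qquad L(t)=b\{x(t)-Ex(t)\}\,\gamma'\{bEx(t)\}.
$$

Condition (Y) holds, and so do (M), (L) and (C) for small $b$.

*The term $\rho_q$ for $q<2$.* Take the largest $j_0$ with $2^{j_0(2\alpha q+2)}\le nm^2/\ell$, and put $h=2^{-j_0}$. Then $\rho_q\asymp h^{\alpha q}$ and $\rho_q^2\asymp\ell/(nm^2h^2)$.

If $mh>1$, then $\rho_q^2\le C\ell/(nmh)$ and $\rho_q^{1/\alpha}\le Ch$. Multiplying these bounds gives $\rho_q\le C\delta$, and there is nothing more to prove.

Suppose that $mh\le1$. Under $\mathbb P_0$, let $x\equiv0$. Under $\mathbb P_\nu$, let $x(t)=\xi\psi\{(t-s_\nu)/h\}$, where $\xi$ takes each of the values $\pm1$ with probability $\pi/2$ and is zero otherwise, with $\pi=\theta_0h^{\alpha q}$. Since $\|\xi\|_q\le h^\alpha$, condition (X) holds for small $b$. The covariances are separated by $b^2\pi\ge c\rho_q$ at the points $(s_\nu,s_\nu)$.

For one subject, the likelihood ratio is $E_\xi\prod_a[1+\xi\sigma_a\psi\{(T_a-s_\nu)/h\}]$. Put $v=h\int\psi^2\le2h$, and let $\xi'$ be an independent copy of $\xi$. The $\chi^2$ divergence for one subject is

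$$
E(1+\xi\xi'v)^m-1=\pi^2\Big\{\frac{(1+v)^m+(1-v)^m}2-1\Big\}\le\pi^2\{\cosh(mv)-1\}\le C\pi^2m^2h^2.
$$

Thus $\mathrm{KL}(\mathbb P_\nu,\mathbb P_0)\le C\theta_0^2\ell$, whereas $\log N\ge c\ell$. This completes the proof of the covariance bound.

*The mean.* Take $j_0$ as in choice 2, and put $h=2^{-j_0}$. Under $\mathbb P_0$, let $x\equiv0$. Under $\mathbb P_\nu$, let $x(t)=\theta_0h^\alpha\psi\{(t-s_\nu)/h\}$. Here $L=0$, and $\mu\in\mathcal H(\alpha,Cb)$ by the chain rule. The divergences are at most $nm\int x^2\le C\theta_0^2\ell$. The means are separated by $b\theta_0h^\alpha\ge c\{\ell/(nm)\}^{\alpha/(2\alpha+1)}$.

Finally, let $x$ be a random sign that is constant in time. Give it mean $0$, $\theta_0n^{-1/2}$ and $-\theta_0n^{-1/2}$ under $\mathbb P_0$, $\mathbb P_1$ and $\mathbb P_2$, respectively. The divergences are at most $\theta_0^2$, and the Fréchet means are separated by $b\theta_0n^{-1/2}$.

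Both families lie in $\mathcal P_{\alpha,\infty}$, and together they give the bound $c\delta^2$ for the mean. ∎
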